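# Perceptual Kalman Filters Revisited: Elementary Proofs of Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptual filter estimates a signal online, and its output must have the same law as the signal. For Gauss–Markov signals, Freirich, Michaeli and Meir showed that some linear filter is optimal for this task. Their main theorem gives, in closed form, the best filter driven only by the current Kalman innovation. Its proof builds a nonstandard dual of a semidefinite program and needs an assumption on the images of two covariance matrices. Here, we prove the theorem by applying the Cauchy–Schwarz inequality in one eigenbasis and then substituting the proposed gain. The argument uses no duality, Schur complements or factorization through contractions, and the image assumption is not needed. We also give a short proof of the optimality of linear filters, which shows in addition that a recursive filter of fixed dimension is optimal.

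## 1 Introduction

A restored signal can have a small error and still look unnatural. This tension is the *perception-distortion tradeoff* of Blau and Michaeli [2], where an estimator has *perfect perceptual quality* if its output is distributed like the source. For temporal signals the requirement is especially restrictive, because each new estimate must be a plausible continuation of those already released.

Freirich, Michaeli and Meir [5] studied this problem in the linear-Gaussian model of Kalman [9], and proved two theorems. The first says that an optimal filter can be taken linear. The second, which is their main explicit result, finds the optimal gain among filters that use only the current innovation. This gain defines the *Perceptual Kalman Filter* (PKF). Much of its derivation is spent on singular matrices. These cannot be ignored, since the covariance of the Kalman update is singular whenever the measurement has a lower dimension than the state. This leads us to ask:

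> *Can the optimal gain be verified directly, at no extra cost for singular covariances?*

In this paper we show that it can. In a suitable basis, the objective is a sum of inner products, and the constraint bounds each of them separately. The gain of [5] attains the sum of these bounds. This proves the main theorem (Theorem 2 below) with the same value and the same gain, and without its image assumption. The whole proof is in App. B, which can be read on its own. We also reprove the first theorem (Theorem 1 below) by tracking one cross-covariance matrix per time step. No result of [5] is used in either proof.

**Related work.** With an identity weight, the gain problem is the extremal problem of Olkin and Pukelsheim [10] and Dowson and Landau [4]. The optimal value is therefore classical in nature, and the weighted gain formula is due to [5]. Our contribution to this theorem is the proof. The closest earlier arguments are the following three.

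- The proof in [5, App. E] adapts [10]. It passes to a block matrix by a generalized Schur complement, and introduces a dual problem over pairs of generalized inverses. It then proves weak duality and two lemmas on images, and verifies a primal and a dual optimizer.
- Bhatia, Jain and Lim [1, Thm. 2] treat the unweighted, positive definite case. They factor the cross-covariance through a contraction and apply Cauchy–Schwarz after a congruence. They then optimize the congruence by solving a Riccati equation.
- Gunasingam and Wong [8, Props. 2.7 and 2.9] allow singular matrices in the unweighted case. They factor both covariances, maximize a trace over contractions using the singular value decomposition, and compare spectra to identify the value. To reach the theorem of [5] this way, one must also convert the optimal contraction into the stated gain.

Our proof keeps the original variable throughout and solves no auxiliary problem. Its ingredients are familiar. Conjugation under the trace is used in [1]. Bounding one direction at a time, in a well-chosen basis, appears in work on the Wasserstein distance [3] and on quantum fidelity [6].

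For the optimality of linear filters, [5, App. B] replaces the joint law of the trajectories by a Gaussian law with equal moments, and then checks that causality survives. Taghvaei and Xu [11] do the same in entropic causal transport. We instead bound the achievable covariances and realize them one step at a time, so that causality is automatic. This strategy is known from Gaussian sequential rate-distortion theory [12]. The recursive filters it produces were introduced in [5] as a possibly suboptimal simplification. To our knowledge, their optimality has not been noted before.

## 2 Preliminaries: Regression with singular covariances

We write $\Sigma^\dagger$ for the Moore–Penrose inverse. If $\Sigma\succeq0$, then $\Sigma\Sigma^\dagger=\Sigma^\dagger\Sigma$ is the orthogonal projection onto $\operatorname{Im}\Sigma$. The matrices $\Sigma$, $\Sigma^{1/2}$ and $\Sigma^\dagger$ have the same kernel, namely $\{u:u^\top\Sigma u=0\}$.

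Let $a,b$ be zero-mean, square-integrable random vectors with covariances $\Sigma_a,\Sigma_b$, and put $\Sigma_{ab}=\mathbb E[ab^\top]$. Since $b\in\operatorname{Im}\Sigma_b$ almost surely, we have $\Sigma_{ab}\Sigma_b^\dagger\Sigma_b=\Sigma_{ab}$. Hence

$$
a=\Sigma_{ab}\Sigma_b^\dagger b+w,\qquad \mathbb E[wb^\top]=0,\qquad \Sigma_w=\Sigma_a-\Sigma_{ab}\Sigma_b^\dagger\Sigma_{ab}^\top\succeq0. \tag{1}
$$

We call $w$ the *residual* of $a$ on $b$. If $(a,b)$ is Gaussian, then $w=a-\mathbb E[a\mid b]$ is independent of $b$. In that case, (1) is also a rule for sampling $a$ given $b$.

## 3 Problem formulation

We use the model of [5]. The states $x_k\in\mathbb R^{n_x}$ and measurements $y_k\in\mathbb R^{n_y}$ obey

$$
x_k=A_kx_{k-1}+q_k,\qquad y_k=C_kx_k+r_k,\qquad k=0,\dots,T. \tag{2}
$$

The noises $q_k\sim\mathcal N(0,Q_k)$ and $r_k\sim\mathcal N(0,R_k)$ are all independent, and any covariance may be singular. States and estimates at time $-1$ are zero, so $Q_0$ is the covariance of $x_0$. We write $Y_0^k=(y_0,\dots,y_k)$, and similarly for other sequences. We also set $A_{t,k}=A_t\cdots A_{k+1}$ and $A_{k,k}=I$.

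Given weights $\alpha_k\ge0$, the cost of an estimate $\hat X_0^T$ is

$$
\mathcal C=\sum_{k=0}^T\alpha_k\,\mathbb E\|x_k-\hat x_k\|^2. \tag{3}
$$

A filter is *admissible* if it meets two requirements.

- **Causality.** Each $\hat x_k$ is drawn from a distribution determined by $Y_0^k$ and $\hat X_0^{k-1}$. Thus $\hat x_k$ is a function of $Y_0^k$ and of a random seed $\omega$ that is independent of $(X_0^T,Y_0^T)$.
- **Perfect perceptual quality.** The sequence $\hat X_0^T$ has the same law as $X_0^T$.

**The Kalman filter.** The Kalman state $\hat x_k^*=\mathbb E[x_k\mid Y_0^k]$ satisfies [9]

$$
\hat x_k^*=A_k\hat x_{k-1}^*+K_k\mathcal I_k,\qquad \mathcal I_k=y_k-C_kA_k\hat x_{k-1}^*, \tag{4}
$$

for deterministic gains $K_k$. The *innovation* $\mathcal I_k\sim\mathcal N(0,S_k)$ is independent of $Y_0^{k-1}$. We denote the covariance of the update by $M_k=K_kS_kK_k^\top$. Future noises and the seed are independent of the past, so

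$$
\mathbb E[x_t\mid Y_0^k,\omega]=\mathbb E[\hat x_t^*\mid Y_0^k,\omega]=A_{t,k}\hat x_k^*,\qquad t\ge k. \tag{5}
$$

## 4 Optimal perceptual filters

Following [5], we describe a filter by its increments $J_k=\hat x_k-A_k\hat x_{k-1}$. By (2), perfect perceptual quality holds exactly when the $J_k$ are independent and $J_k\sim\mathcal N(0,Q_k)$. For a causal filter, (5) gives

$$
\mathbb E[x_tJ_k^\top]=\mathbb E[\hat x_t^*J_k^\top]=A_{t,k}\Psi_k\quad(t\ge k),\qquad\text{where }\ \Psi_k\triangleq\mathbb E[\hat x_k^*J_k^\top]. \tag{6}
$$

For an admissible filter, $\hat x_t=\sum_{k\le t}A_{t,k}J_k$ has the law of $x_t$. Therefore

$$
\mathbb E\|x_t-\hat x_t\|^2=2\,\mathbb E\|\hat x_t\|^2-2\,\mathbb E[\hat x_t^\top x_t]=2\sum_{k\le t}\operatorname{Tr}\{A_{t,k}^\top A_{t,k}(Q_k-\Psi_k)\}.
$$

Summing over $t$ with weights $\alpha_t$ gives

$$
\mathcal C=2\sum_{k=0}^T\operatorname{Tr}\{B_k(Q_k-\Psi_k)\},\qquad B_k\triangleq\sum_{t=k}^T\alpha_tA_{t,k}^\top A_{t,k}\succeq0. \tag{7}
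$$

So the cost depends on the filter only through $\Psi=(\Psi_0,\dots,\Psi_T)$. This leads to the first result, which is proved in App. A.

**Theorem 1.** *The minimum of (3) over all admissible filters is attained by a linear filter*

$$
J_k=\pi_k\mathcal I_k+\phi_kv_k+w_k,\qquad v_k\triangleq\mathcal I_0^{k-1}-\mathbb E[\mathcal I_0^{k-1}\mid\hat X_0^{k-1}],\quad v_0=0. \tag{8}
$$

*Here $\pi_k\in\mathbb R^{n_x\times n_y}$ and $\phi_k\in\mathbb R^{n_x\times kn_y}$. The $w_k$ are zero-mean Gaussian, independent of each other and of $(X_0^T,Y_0^T)$, with*

$$
\Sigma_{w_k}=Q_k-\pi_kS_k\pi_k^\top-\phi_k\Sigma_{v_k}\phi_k^\top\succeq0 .
$$

*Moreover, the coefficients can be chosen so that, for some $\Gamma_k\in\mathbb R^{n_x\times n_x}$,*

$$
J_k=\Gamma_kz_k+w_k,\qquad z_k=\hat x_k^*-\mathbb E[\hat x_k^*\mid\hat X_0^{k-1}]. \tag{9}
$$

The form (8) is the first theorem of [5], where $v_k$ is called the *unutilized information*. The form (9) is stronger, and it is what the proof constructs.

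### 4.1 Optimality of the recursive form

The proof shows that $z_k$ is given by

$$
z_k=\hat x_k^*-\sum_{t<k}A_{k,t}\Psi_tQ_t^\dagger J_t, \tag{10}
$$

and that the pair $(z_k,J_k)$ has covariance

$$
\Lambda_k(\Psi)\triangleq\begin{bmatrix}Z_k&\Psi_k\\ \Psi_k^\top&Q_k\end{bmatrix},\qquad Z_k\triangleq\Sigma_{\hat x_k^*}-\sum_{t<k}A_{k,t}\Psi_tQ_t^\dagger\Psi_t^\top A_{k,t}^\top. \tag{11}
$$

The optimal gains are $\Gamma_k=\Psi_k^\top Z_k^\dagger$, where $\Psi$ minimizes (7) over

$$
\mathcal F\triangleq\{\Psi:\ \Lambda_k(\Psi)\succeq0\ \text{ for }k=0,\dots,T\}. \tag{12}
$$

This is a convex program in $(T+1)n_x^2$ variables, because $u^\top\Lambda_k(\Psi)u$ is concave in $\Psi$ for every $u$.

By (4) and (10), the filter can be run recursively:

$$
z_k=A_k\Upsilon_k+K_k\mathcal I_k,\qquad \Upsilon_{k+1}=z_k-\Psi_kQ_k^\dagger J_k,\qquad \Upsilon_0=0 .
$$

This is the recursive filter of [5, Sec. 4.1], with both of its gains equal to $\Gamma_k$. Restricting attention to that family therefore loses nothing.

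### 4.2 The closed-form gain: Perceptual Kalman Filter

The PKF is the best filter of the form

$$
J_k=\Pi_kK_k\mathcal I_k+w_k,\qquad w_k\sim\mathcal N(0,\,Q_k-\Pi_kM_k\Pi_k^\top), \tag{13}
$$

where each $w_k$ is fresh independent noise. The innovations are independent, so (13) defines an admissible filter whenever each $\Pi_k$ lies in

$$
\Omega_k\triangleq\{\Pi:\ \Pi M_k\Pi^\top\preceq Q_k\}.
$$

Here $\Psi_k=M_k\Pi_k^\top$. By (7), the best gains thus maximize $\operatorname{Tr}\{\Pi_kM_kB_k\}$ over $\Omega_k$, separately for each $k$. The main theorem solves this problem. It is proved in App. B.

**Theorem 2.** *Let $Q_k,M_k,B_k\succeq0$ be arbitrary, and put $M_B=B_kM_kB_k$. Then*

$$
\max_{\Pi\in\Omega_k}\operatorname{Tr}\{\Pi M_kB_k\}=\operatorname{Tr}\Big\{\big(M_B^{1/2}Q_kM_B^{1/2}\big)^{1/2}\Big\}. \tag{14}
$$

*A maximizer, which need not be unique, is*

$$
\Pi_k^*=Q_kM_B^{1/2}\Big[\big(M_B^{1/2}Q_kM_B^{1/2}\big)^{1/2}\Big]^\dagger\big(M_B^{1/2}\big)^\dagger B_k. \tag{15}
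$$

In [5], this is stated under the assumption $\operatorname{Im}M_B\subseteq\operatorname{Im}Q_k$, and a different formula is offered when $\operatorname{Im}M_k\subseteq\operatorname{Im}Q_k$. Theorem 2 shows that (15) covers every case.

## 5 Demonstrations

### 5.1 Singular covariances

Take $B_k=I$, $Q_k=\operatorname{diag}(1,0)$ and $M_k=uu^\top$, where $u=(c,s)^\top$ is a unit vector with $c\ge0$ and $s>0$. Both image assumptions fail. A gain is feasible exactly when $\Pi u=(\tau,0)^\top$ with $|\tau|\le1$, and its objective is $u^\top\Pi u=\tau c$. The maximum is $c$, in agreement with (14).

For $c>0$, formula (15) gives $\Pi_k^*=(1,0)^\top u^\top$, so that $\tau=1$. For $c=0$, every feasible gain is optimal. This establishes the non-uniqueness asserted in Theorem 2.

### 5.2 A two-step random walk

Consider scalar states with $T=1$, $A_1=Q_0=Q_1=1$ and $(\alpha_0,\alpha_1)=(0,1)$, and let $(y_0,y_1)=(x_0,0)$. Then $\mathcal F$ is the disc $\Psi_0^2+\Psi_1^2\le1$, and $\mathcal C=4-2\Psi_0-2\Psi_1$.

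The PKF has $\Psi=(1,0)$ and cost $2$. The optimal filter has $\Psi_0=\Psi_1=1/\sqrt2$ and cost $4-2\sqrt2$. Its increments are $J_0=x_0/\sqrt2+w_0$ and $J_1=x_0/\sqrt2-w_0$, with $w_0\sim\mathcal N(0,1/2)$. Thus, unlike the recursive form, the restriction (13) can increase the cost.

---

# Supplementary Material

App. A proves Theorem 1 from the regression formula (1). App. B proves Theorem 2 and is independent of App. A. It needs only the spectral theorem for real symmetric matrices and the Cauchy–Schwarz inequality $(a^\top Mb)^2\le(a^\top Ma)(b^\top Mb)$ for $M\succeq0$ (see, e.g., [7]).

## A Construction of an optimal linear filter (proof of Thm. 1)

We show that the sequences $\Psi$ of admissible filters are exactly the points of $\mathcal F$, and that each point is realized by a filter of the form (9).

*Proof.* Fix a sequence of matrices $\Psi$, and take (10) as the definition of $z_k$. Say that $J_0^{k-1}$ *realizes* $\Psi$ if these increments are causal and independent, with $J_t\sim\mathcal N(0,Q_t)$ and $\mathbb E[\hat x_t^*J_t^\top]=\Psi_t$ for all $t<k$.

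In that case $J_0^{k-1}$ has a block-diagonal covariance, and $\mathbb E[\hat x_k^*J_t^\top]=A_{k,t}\Psi_t$ by (6). Formula (1) then gives:

$$
z_k\text{ is the residual of }\hat x_k^*\text{ on }J_0^{k-1},\text{ and its covariance is }Z_k. \tag{16}
$$

**Every admissible filter has $\Psi\in\mathcal F$.** The increment $J_k$ is independent of $J_0^{k-1}$, so (10) gives $\mathbb E[z_kJ_k^\top]=\mathbb E[\hat x_k^*J_k^\top]=\Psi_k$. By (16), $\Lambda_k(\Psi)$ is the covariance of $(z_k,J_k)$. Hence it is positive semidefinite.

**Every $\Psi\in\mathcal F$ is realized.** For $k=0,\dots,T$ in turn, sample $J_k$ given $z_k$ by the rule (1) for the law $\mathcal N(0,\Lambda_k(\Psi))$:

$$
J_k=\Gamma_kz_k+w_k,\qquad \Gamma_k=\Psi_k^\top Z_k^\dagger,\qquad w_k\sim\mathcal N(0,\,Q_k-\Psi_k^\top Z_k^\dagger\Psi_k), \tag{17}
$$

with fresh independent noise $w_k$. This filter is causal, and all variables are jointly Gaussian.

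Suppose that $J_0^{k-1}$ realizes $\Psi$, which is vacuous for $k=0$. By (16), $z_k\sim\mathcal N(0,Z_k)$ is independent of $J_0^{k-1}$. Hence $(z_k,J_k)$ has law $\mathcal N(0,\Lambda_k(\Psi))$ and is independent of $J_0^{k-1}$. In particular, $J_k\sim\mathcal N(0,Q_k)$ and $\mathbb E[\hat x_k^*J_k^\top]=\mathbb E[z_kJ_k^\top]=\Psi_k$. So $J_0^k$ realizes $\Psi$, and by induction the filter is admissible. Since $J_0^{k-1}$ and $\hat X_0^{k-1}$ determine each other, (16) also shows that it has the form (9).

**The minimum is attained.** The set $\mathcal F$ contains $0$. It is closed because each $\Lambda_k$ is polynomial in $\Psi$. It is bounded because, on $\mathcal F$,

$$
(\Psi_k)_{ij}^2\le(Z_k)_{ii}(Q_k)_{jj}\le(\Sigma_{\hat x_k^*})_{ii}(Q_k)_{jj}.
$$

The affine function (7) therefore has a minimizer in $\mathcal F$, and the corresponding filter (17) is optimal among all admissible filters.

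**The form (8).** By (4), $\hat x_k^*=K_k\mathcal I_k+L_k\mathcal I_0^{k-1}$ for a deterministic matrix $L_k$. Since $\mathcal I_k$ is independent of $\hat X_0^{k-1}$, (9) gives $z_k=K_k\mathcal I_k+L_kv_k$. So (8) holds with $\pi_k=\Gamma_kK_k$ and $\phi_k=\Gamma_kL_k$. Finally, $v_k$ is a function of $(Y_0^{k-1},w_0^{k-1})$, so the three summands in (8) are independent. Their covariances add up to $Q_k$, which is the stated formula for $\Sigma_{w_k}$. ∎

## B A direct solution of the extremal problem (proof of Thm. 2)

*Proof.* Drop the index $k$, and write

$$
N=(BMB)^{1/2},\qquad G=(NQN)^{1/2},\qquad\text{so that}\quad \Pi^*=QNG^\dagger N^\dagger B .
$$

We must show that the maximum equals $\operatorname{Tr}G$ and is attained at $\Pi^*$.

If $Nu=0$, then $(Bu)^\top M(Bu)=0$ and $G^2u=0$, so $MBu=0$ and $G^\dagger u=0$. The orthogonal projection $P=NN^\dagger=N^\dagger N$ onto $(\ker N)^\perp$ therefore satisfies

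$$
MBP=MB,\qquad G^\dagger P=G^\dagger. \tag{18}
$$

**Upper bound.** Let $\Pi M\Pi^\top\preceq Q$. Choose an orthonormal basis with $Ge_i=g_ie_i$, where $g_i\ge0$. Put $a_i=\Pi^\top Ne_i$ and $b_i=BN^\dagger e_i$. Then

$$
a_i^\top Ma_i\le e_i^\top NQNe_i=g_i^2,\qquad b_i^\top Mb_i=e_i^\top Pe_i\le1 .
$$

By (18) and the Cauchy–Schwarz inequality,

$$
\operatorname{Tr}\{\Pi MB\}=\operatorname{Tr}\{N\,\Pi MB\,N^\dagger\}=\sum_i a_i^\top Mb_i\le\sum_i g_i=\operatorname{Tr}G. \tag{19}
$$

**Attainment.** Since $BMB=N^2$, we have $\Pi^*MB=QNG^\dagger N$. Its trace is $\operatorname{Tr}\{G^2G^\dagger\}=\operatorname{Tr}G$.

It remains to check feasibility. Let $H=N(G^\dagger)^2N$. By (18),

$$
\Pi^*M\Pi^{*\top}=(QNG^\dagger N)\,N^\dagger G^\dagger NQ=QHQ .
$$

Since $NQN=G^2$, we have $HQH=H$, and so

$$
Q-\Pi^*M\Pi^{*\top}=(I-QH)\,Q\,(I-QH)^\top\succeq0 .
$$

This completes the proof. ∎

**Remark (the image assumption).** In [5], the assumption ensures that $\operatorname{Im}G=\operatorname{Im}N$, which is needed for the proposed dual optimizer to be feasible. Without it, a dual optimizer may not exist. For the scalars $Q=0$ and $M=B=1$, the dual problem is to minimize $1/s$ over $s>0$. The bound (19) needs no dual variable and never divides by $g_i$, so directions with $g_i=0$ require no separate treatment.
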